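\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}
\title{Compound Secure Groupcast: \\ A Short Proof by Key Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compound secure groupcast, $K$ receivers are given keys in advance so that one broadcast can deliver a message to any chosen $N < K$ of them, while each remaining receiver, acting alone, learns nothing. Let $\alpha$ and $\beta$ be the key size and the broadcast size per message symbol. Sun showed that the least $\alpha$ at $\beta = 1$ is $N$.

We give a short, self-contained proof of this theorem. The converse uses the same keys on several independent messages and counts what they reveal. Three entropy estimates give $\alpha + \binom{n}{2}(\beta-1) \geq n$ for every scheme and every $1 \leq n \leq N$. This bound also supplies the converses of Sun's other two main results, namely the least $\beta$ at $\alpha = 1$ for $N \in \{2, K-1\}$ and the whole tradeoff for $N=2$. The known matching schemes are verified by looking at the roots of a polynomial. As a by-product, we determine the optimal tradeoff on the interval $1 \leq \beta \leq N/(N-1)$ for all $K > N \geq 2$, and the whole tradeoff for $(N,K) = (3,4)$.
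\end{abstract}

\section{Introduction}
Compound secure groupcast \cite{Sun} asks how to hand out keys to $K$ receivers before it is known which $N$ of them will be entitled to a message. Once the qualified set is announced, the transmitter makes a single noiseless broadcast. Each qualified receiver must decode, and no single unqualified receiver may learn anything. Two costs compete.
\begin{itemize}
\item Key Storage ($\alpha$) - the length of a receiver's key divided by the length of the message.
\item Broadcast Bandwidth ($\beta$) - the length of the broadcast divided by the length of the message.
\end{itemize}
Neither can be less than $1$. The main theorem of \cite{Sun} states that the least key storage at $\beta = 1$ is $\alpha = N$, for all $K > N \geq 1$.

The earlier converse proofs that we know have two stages. They first show that a broadcast exactly as long as the message is in effect a one-time pad with a group key, and they then count independent group keys. In \cite{Sun} the first stage is a lemma consisting of three sets of entropy identities. In \cite{KYDB} it is a reduction to key predistribution. The theorem concerns the {\em closure} of the achievable region, so either route also needs error terms to cover schemes whose bandwidth only tends to $1$.

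The proof given here needs no information about the structure of the scheme.
\begin{itemize}
\item For the converse, we send $N$ independent messages with the same keys. Each round reduces the secrecy of each later message by at most $\beta - 1$ message lengths, and a receiver who decodes every round must store at least the secrecy that remains. This takes three displayed estimates, (\ref{eq:one}), (\ref{eq:two}) and (\ref{eq:three}). They hold for every $\beta$, so passing to the closure is immediate. See Theorem \ref{thm:con}.
\item For achievability, we write the known scheme without coordinates. The pad is a random linear functional applied to the polynomial whose roots are the qualified receivers. The symmetric function identity and the determinant formula used in \cite{Sun} are then unnecessary. See Theorem \ref{thm:b1}.
\end{itemize}
Sections \ref{sec:con} and \ref{sec:b1} contain the entire proof of the main theorem.

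The other two main results of \cite{Sun} rest there on a separate converse argument. Here they follow from the same bound (Theorems \ref{thm:a1} and \ref{thm:n2}). The bound also settles part of the tradeoff for $N \geq 3$, which \cite{Sun} left open: it is tight for $1 \leq \beta \leq N/(N-1)$, and it gives the whole region for $(N,K) = (3,4)$ (Theorem \ref{thm:edge}). We do not revisit the supplementary results of \cite{Sun} on the case $(N,K) = (3,5)$ and on joint key size.

{\it Notation: We write $[1:K]$ for $\{1, \dots, K\}$ and $A_{<i}$ for $(A_1, \dots, A_{i-1})$, which is empty if $i=1$. As usual, $\binom{1}{2} = 0$. Symbols lie in a finite field $\F_p$, and entropies are taken to base $p$.}

\section{Problem Statement}
We use the model of \cite{Sun}. Fix $1 \leq N \leq K-1$. A scheme chooses a prime power $p$ and jointly distributed keys $Z = (Z_1, \dots, Z_K)$, where $Z_k \in \F_p^{L_Z}$ is held by Receiver $k$. The message $W \in \F_p^{L_W}$, $L_W \geq 1$, is uniform and independent of the keys,
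\begin{equation}
H(W | Z) = H(W) = L_W. \label{ind}
\end{equation}
For each qualified set $\Q \subset [1:K]$ of size $N$, the transmitter forms a broadcast $X_{\Q} \in \F_p^{L_X}$ from the message and the keys. The encoding may be nonlinear and randomized. We require
\begin{align}
\text{[Correctness]} \quad & H(W | X_{\Q}, Z_q) = 0, \quad \forall q \in \Q, \label{corr}\\
\text{[Security]} \quad & I(W; X_{\Q}, Z_e) = 0, \quad \forall e \in [1:K] \setminus \Q. \label{sec}
\end{align}
Thus eavesdropping receivers do not collude. A pair $(\alpha, \beta)$ is achievable if some scheme has $L_Z/L_W \leq \alpha$ and $L_X/L_W \leq \beta$. The capacity region $\C$ is the closure of the set of achievable pairs.

\section{Results}
Every lower bound in this paper is a case of the following theorem.

\begin{theorem}\label{thm:con}
{\normalfont[Key Reuse Bound]} Let $K > N \geq 1$. Every $(\alpha, \beta) \in \C$ satisfies $\beta \geq 1$ and
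\begin{equation}
\alpha + \binom{n}{2}(\beta - 1) \geq n, \quad \forall n \in [1:N]. \label{eq:con}
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:con}, and its idea is as follows. In round $i$, send a fresh message to all of the first $N+1$ receivers except Receiver $i$, and make it public afterwards. Receiver $i$ was qualified in every earlier round. Given its key and the message of such a round, only $L_X - L_W$ symbols of that round's broadcast can be news to it. So the past tells Receiver $i$ little about the $i$-th message, and it tells an outsider no more. Receiver $N+1$ decodes every message, so its key must make up for all that the outsider lacks.

\subsection{The Minimum Broadcast Bandwidth Extreme Point}
The main theorem corresponds to $n = N$.

\begin{theorem}\label{thm:b1}
{\normalfont(Theorem 2 in \cite{Sun})} For all $K > N \geq 1$,
\begin{equation}
\min\{\alpha \mid (\alpha, 1) \in \C\} = N.
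\end{equation}
\end{theorem}

The proof is in Section \ref{sec:b1}. In the scheme, each receiver is a point of $\F_p$ and knows the values of a random linear functional $\lambda$ on the polynomials of degree at most $N$ that vanish at that point.

\begin{example}
Let $N=2$, $K=4$, $p=5$. The symbols $s_j = \lambda(x^j)$, $j = 0,1,2$, are uniform and independent. Receiver $k$ stores the values of $\lambda$ on $x-k$ and $x(x-k)$, that is, $Z_k = (s_1 - k s_0,\ s_2 - k s_1)$. For $\Q = \{1,2\}$, the pad is
\[
\lambda\big((x-1)(x-2)\big) = (s_2 - s_1) - 2(s_1 - s_0) = (s_2 - 2s_1) - (s_1 - 2s_0),
\]
which both qualified receivers can compute. It is independent of $Z_3$, and also of $Z_4$, since neither $3$ nor $4$ is a root of $(x-1)(x-2)$.
\end{example}

\subsection{The Minimum Key Storage Extreme Point}
For any $N \geq 2$, the case $n=2$ of (\ref{eq:con}) reads $\alpha + \beta \geq 3$. This is the converse needed for the next result.

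\begin{theorem}\label{thm:a1}
{\normalfont(Theorem 3 in \cite{Sun})} For all $K > N \geq 1$, the pair $\big(1, \min(N, K-N+1)\big)$ is achievable. If $K \geq 3$ and $N \in \{2, K-1\}$, its bandwidth is optimal:
\begin{equation}
\min\{\beta \mid (1, \beta) \in \C\} = 2.
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:a1}. This time we use the polynomial whose roots are the eavesdropping receivers.

\begin{example}
Let $N=3$, $K=4$, $p=5$, and $Z_k = s_0 + k s_1$ with $s_0, s_1$ uniform and independent. To exclude Receiver $4$, send the two coefficients of $X(x) = s_0 + s_1 x + W(x-4)$. They are independent of $W$, and $X(k) = Z_k + (k-4)W$. Hence Receivers $1,2,3$ decode, while the key of Receiver $4$ can be read off the broadcast and is of no help.
\end{example}

\subsection{Key Storage and Broadcast Bandwidth Region}
Schemes over the same field can be run side by side, with independent keys, on separate parts of the message. This space sharing, followed by closure, puts the segment between their $(\alpha,\beta)$ pairs in $\C$. All schemes in this paper work over every $\F_p$ with $p \geq K$.

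\begin{theorem}\label{thm:n2}
{\normalfont(Theorem 5 in \cite{Sun})} For $N=2$ and $K \geq 3$,
\begin{equation}
\C = \{(\alpha, \beta) : \alpha \geq 1,\ \beta \geq 1,\ \alpha + \beta \geq 3\}.
\end{equation}
\end{theorem}

{\it Proof:} The inequalities are those of Theorem \ref{thm:con}. The corners $(2,1)$ and $(1,2)$ are attained by the schemes of Theorems \ref{thm:b1} and \ref{thm:a1}, and space sharing joins them. \hfill\QED

\medskip
Our last result is not used in any of the proofs of the preceding ones. It shows that the coefficient $\binom{N}{2}$ produced by the short converse is the best possible.

\begin{theorem}\label{thm:edge}
{\normalfont[Tradeoff Near Minimum $\beta$]} For $K > N \geq 2$ and $1 \leq \beta \leq N/(N-1)$,
\begin{equation}
\min\{\alpha \mid (\alpha, \beta) \in \C\} = N - \binom{N}{2}(\beta - 1). \label{eq:edge}
\end{equation}
For $N=3$ and $K=4$,
\begin{equation}
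\C = \{(\alpha, \beta) : \alpha \geq 1,\ \beta \geq 1,\ \alpha + \beta \geq 3,\ \alpha + 3\beta \geq 6\}. \label{eq:34}
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:edge}.

\section{Related Work}
The closest work is \cite{Sun}, which builds on \cite{SunShared} and is the source of the model and of Theorems \ref{thm:b1}, \ref{thm:a1} and \ref{thm:n2}. Our converse keeps its sequence of qualified sets $[1:N+1] \setminus \{i\}$, together with its observation that Receiver $i$ belongs to all the sets before the $i$-th. It differs in giving each set an independent message and in estimating the secrecy of the messages, where \cite{Sun} keeps one message and proves that the pads are independent. The remaining background comes from key predistribution and from broadcast encryption.

In key predistribution, each group derives a common secret from its stored keys. The keys in Section \ref{sec:b1} are those that \cite{Sun} takes from Blom \cite{Blom} and from Matsumoto and Imai \cite{MI}; only the description and the verification differ. The matching storage bound for key predistribution is due to Blundo et al.\ \cite{BDHKVY}. Beimel and Chor \cite{BC} proved storage bounds for key distribution with communication, including schemes that are secure for only a limited number of uses, and their work is close in spirit to a key reuse argument. The last step of our converse is a form of Shannon's bound on key size \cite{Shannon}. Drawing variables conditionally independently is a standard device for entropy inequalities, see e.g.\ \cite{ZY}.

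In broadcast encryption \cite{FN}, the present model corresponds to one-time unconditionally secure schemes against a single eavesdropper. Kurosawa, Yoshida, Desmedt and Burmester \cite{KYDB} derived tight storage bounds from key predistribution when the broadcast is as long as the message. Their setting allows coalitions, which we do not treat. Blundo, Frota Mattos and Stinson \cite{BFS96, BFS98} traded bandwidth for storage by padding pieces of the message with keys of subgroups of the qualified set, and combinations of their schemes are studied in \cite{GMP}. Section \ref{sec:edge} follows their method with subgroups of size $N-1$, so our contribution to Theorem \ref{thm:edge} is the converse. As noted in \cite{Sun}, the bound $\alpha + \beta \geq 3$ was already stated by Blundo, Frota Mattos and Stinson. We are not aware of an earlier appearance of (\ref{eq:con}) for $n \geq 3$ and $\beta > 1$. Finally, the polynomial scheme in Section \ref{sec:a1} is the Vandermonde case of the MDS scheme of \cite{Sun}. Polynomials that vanish at the excluded users are a familiar tool for revocation, see e.g.\ \cite{LNS}.

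\section{Proofs}
\subsection{Proof of Theorem \ref{thm:con}: Key Reuse Bound}\label{sec:con}
Fix a scheme and $n \in [1:N]$. For $i \in [1:n]$, let $\Q_i = [1:N+1] \setminus \{i\}$. Draw the keys $Z$ once. Given $Z$, draw pairs $T_i = (W_i, X_i)$, $i \in [1:n]$, independently, where $T_i$ has the conditional law of $(W, X_{\Q_i})$ given $Z$. Each round on its own then satisfies (\ref{ind}), (\ref{corr}) and (\ref{sec}). No joint security of the rounds is assumed. By (\ref{ind}) and the construction, $W_{<i}$ is uniform given $(Z, T_i)$, so it is independent of $(Z, T_i)$.

First, for every round $j$ and every $q \in \Q_j$, (\ref{ind}) and (\ref{corr}) give $I(W_j; X_j | Z_q) = L_W$. Hence
\begin{equation}
H(X_j | W_j, Z_q) = H(X_j | Z_q) - L_W \leq L_X - L_W. \label{eq:one}
\end{equation}
In particular, $L_X \geq L_W$.

Second, Receiver $i$ is unqualified in round $i$ and qualified in every round $j < i$. Hence
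\begin{align}
L_W = H(W_i | X_i, Z_i, W_{<i}) &\leq H(X_{<i} | W_{<i}, Z_i) + H(W_i | X_i, T_{<i}) \notag\\
&\leq (i-1)(L_X - L_W) + H(W_i | X_i, T_{<i}). \label{eq:two}
\end{align}
The equality is (\ref{sec}) together with the independence of $W_{<i}$. The first inequality is the chain rule for $H(X_{<i}, W_i | X_i, Z_i, W_{<i})$ with some conditioning dropped. The second uses subadditivity and (\ref{eq:one}) with $q = i$.

Third, Receiver $N+1$ is qualified in every round. Expand by the chain rule in the order $X_1, W_1, \dots, X_n, W_n$ and keep only the message terms:
\begin{equation}
L_Z \geq I(Z_{N+1}; T_1, \dots, T_n) \geq \sum_{i=1}^n I(Z_{N+1}; W_i | X_i, T_{<i}) \overset{(\ref{corr})}{=} \sum_{i=1}^n H(W_i | X_i, T_{<i}). \label{eq:three}
\end{equation}

Summing (\ref{eq:two}) over $i$ and applying (\ref{eq:three}) gives $n L_W \leq \binom{n}{2}(L_X - L_W) + L_Z$. Dividing by $L_W$ gives (\ref{eq:con}) for the scheme. Both (\ref{eq:con}) and $\beta \geq 1$ are preserved when $\alpha$ or $\beta$ increases and under limits, so they hold on all of $\C$. \hfill\QED

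\begin{remark}
The same steps cover vanishing error and leakage. If the left sides of (\ref{corr}) and (\ref{sec}) are at most $\epsilon L_W$, then (\ref{eq:one}), (\ref{eq:two}) and (\ref{eq:three}) weaken by at most $\epsilon L_W$, $i \epsilon L_W$ and $n \epsilon L_W$, respectively. The right side of (\ref{eq:con}) therefore drops by at most $\epsilon\, n(n+3)/2$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:b1}: Key Storage $N$ at $\beta = 1$}\label{sec:b1}
\subsubsection{Achievability}
Take $p \geq K$ and distinct $a_1, \dots, a_K \in \F_p$. Let $P$ be the space of polynomials over $\F_p$ of degree at most $N$, and let $P_k = \{f \in P : f(a_k) = 0\}$, which has dimension $N$. Choose a linear map $\lambda : P \to \F_p$ uniformly at random. Its values on any linearly independent family are uniform and independent, because the family extends to a basis. For $W \in \F_p$, set
\begin{equation}
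Z_k = \lambda|_{P_k}, \qquad X_{\Q} = W + \lambda(g_{\Q}), \qquad \text{where } g_{\Q}(x) = \prod_{q \in \Q} (x - a_q).
\end{equation}
The key $Z_k$ is stored as the $N$ values of $\lambda$ on a fixed basis of $P_k$, so $(\alpha, \beta) = (N, 1)$.

If $q \in \Q$, then $g_{\Q} \in P_q$, so Receiver $q$ knows the pad $\lambda(g_{\Q})$ and decodes. If $e \notin \Q$, then $g_{\Q} \notin P_e$, so the pad is uniform and independent of $(W, Z_e)$, and (\ref{sec}) holds.

\subsubsection{Converse}
Setting $n = N$ and $\beta = 1$ in (\ref{eq:con}) gives $\alpha \geq N$. \hfill\QED

\subsection{Proof of Theorem \ref{thm:a1}: Bandwidth $\min(N, K-N+1)$ at $\alpha = 1$}\label{sec:a1}
Independent uniform keys $Z_k \in \F_p$ with $X_{\Q} = (W + Z_q)_{q \in \Q}$ achieve $(1, N)$. To achieve $(1, K-N+1)$, keep the points $a_k$ above, choose $f$ uniformly among the polynomials of degree at most $K-N$, and set
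\begin{equation}
Z_k = f(a_k), \qquad X_{\Q}(x) = f(x) + W \prod_{e \in [1:K] \setminus \Q} (x - a_e).
\end{equation}
The broadcast consists of the $K-N+1$ coefficients of $X_{\Q}$. For $q \in \Q$, the difference $X_{\Q}(a_q) - Z_q$ is $W$ times a known nonzero constant, so (\ref{corr}) holds. The polynomial $X_{\Q}$ is uniform for each value of $W$, and for $e \notin \Q$ it determines $Z_e = X_{\Q}(a_e)$, so (\ref{sec}) holds.

If $K \geq 3$ and $N \in \{2, K-1\}$, then $N \geq 2$ and $\min(N, K-N+1) = 2$. Setting $n=2$ and $\alpha = 1$ in (\ref{eq:con}) gives the matching bound $\beta \geq 2$. \hfill\QED

\subsection{Proof of Theorem \ref{thm:edge}: Tradeoff Near Minimum $\beta$}\label{sec:edge}
We first achieve $(\alpha, \beta) = \big(N/2,\ N/(N-1)\big)$. Let $S$ be the space of polynomials in $x, y$ of total degree at most $N-1$. With the points $a_k$ as above, put $\ell_k(x,y) = y - a_k x + a_k^2$, and let $S_k \subset S$ consist of the multiples of $\ell_k$. The cofactor is any polynomial of total degree at most $N-2$, so $\dim S_k = \binom{N}{2}$. Choose a linear map $\lambda : S \to \F_p$ uniformly at random. Append one symbol to $W \in \F_p^{N-1}$ to obtain a vector $(c_q)_{q \in \Q}$ whose entries sum to zero, and set
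\begin{equation}
Z_k = \lambda|_{S_k}, \qquad X_{\Q} = \big(c_q + \lambda(h_q)\big)_{q \in \Q}, \qquad \text{where } h_q = \prod_{r \in \Q \setminus \{q\}} \ell_r.
\end{equation}
Thus $L_W = N-1$, $L_Z = \binom{N}{2}$ and $L_X = N$, as required.

A qualified Receiver $r$ knows $\lambda(h_q)$ for all $q \in \Q \setminus \{r\}$, since $h_q \in S_r$. It recovers these $N-1$ entries $c_q$, and the zero sum gives the last one.

For security, fix $e \notin \Q$. For each $q \in \Q$,
\begin{equation}
\ell_k(a_q + a_e,\ a_q a_e) = (a_q - a_k)(a_e - a_k),
\end{equation}
which is zero exactly when $k \in \{q, e\}$. So at the point $(a_q + a_e,\ a_q a_e)$, every member of $S_e$ vanishes, as does every $h_r$ with $r \neq q$, while $h_q$ does not. It follows that the polynomials $h_q$, $q \in \Q$, are linearly independent modulo $S_e$. The $N$ pads are therefore jointly uniform and independent of $(W, Z_e)$, and (\ref{sec}) holds.

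Both this pair and $(N,1)$ lie on the line $\alpha + \binom{N}{2}(\beta - 1) = N$. Space sharing between them and Theorem \ref{thm:con} give (\ref{eq:edge}).

For $(N,K) = (3,4)$, the inequalities in (\ref{eq:34}) are those of Theorem \ref{thm:con}. The corners of the region they define are $(3,1)$, $(3/2, 3/2)$ and $(1,2)$. These are attained in Section \ref{sec:b1}, in this section and in Section \ref{sec:a1}, respectively, and space sharing completes the proof. \hfill\QED

\section{Conclusion}
Reusing the keys of a compound secure groupcast scheme on independent messages gives $\alpha + \binom{n}{2}(\beta - 1) \geq n$ for $1 \leq n \leq N$, by three entropy estimates. With two polynomial schemes, this proves that the least key storage at $\beta = 1$ is $N$ and recovers the other two main results of \cite{Sun}.

For $N \geq 2$ the bound is exact on $1 \leq \beta \leq N/(N-1)$, and it determines the whole region when $N=2$ or $(N,K) = (3,4)$. For the other parameters with $N \geq 3$, we have not determined the full tradeoff beyond that interval. In particular, this work does not settle the least bandwidth at $\alpha = 1$ when $3 \leq N \leq K-2$.

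\end{document}
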